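\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\newcommand{\bx}{\bm{x}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\btt}{\tilde{\bm{\theta}}}
\newcommand{\IF}{\mathbf{IF}}
\newcommand{\tBD}{\mathrm{tBD}}

\begin{document}

\begin{frontmatter}

\title{Short proofs of monotonic decrease and robustness for generalized Dirichlet-process-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generalized DP-means measures distortion by a function $f$ of a Bregman divergence and moves each cluster center to a reweighted mean.
Its main guarantee, due to Kobayashi and Watanabe, is that this update never increases the objective function when $f$ is concave.
Earlier proofs rely on an expansion of the divergence or on the theorem that the mean minimizes it.
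In this work, we give a one-line proof that needs neither and only evaluates an affine function at the new center.
We also show that concavity of $f$ is necessary.
Further, we replace the coordinatewise proofs of the two redescending theorems for the influence function with one inequality, which removes an assumption on the divergence.
\end{abstract}

\begin{highlights}
\item Monotonic decrease is proved in one line, with the original quantitative bound.
\item The guarantee holds for all Bregman divergences only if $f$ is concave.
\item One inequality gives the redescending property for both families of $f$.
\item The proof of monotonic decrease carries over to the total Bregman divergence.
\end{highlights}

\end{frontmatter}

\section{Introduction}
DP-means is a variant of $K$-means that chooses the number of clusters through a penalty \cite{dpmeans}, and it can be run with any Bregman divergence \cite{dpbregman}.
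Since it averages distortions, a distant point can pull a center far away.
Kobayashi and Watanabe \cite{kw} addressed this with the $f$-separable distortion measures of Shkel and Verd\'u \cite{shkel}.
We take as their main theorem the result on which their algorithm rests: for concave $f$ and any Bregman divergence, the center update does not increase the objective function \cite[Theorem 1]{kw}.

Results of this type have a long history for the squared distance.
They are known for mean shift \cite{meanshift}, iteratively reweighted least squares \cite{aftab}, and robust vector quantization \cite{watanabe}, and they are instances of the Majorization-Minimization (MM) principle \cite{mm}.
The proofs have two stages.
The first bounds $f$ by its tangent lines, and the second shows that the weighted mean improves the resulting weighted sum.
For Bregman divergences, the second stage is carried out in \cite{kw} by direct expansion.
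It can also be quoted from the mean-as-minimizer theorem of Banerjee et al.\ \cite{banerjee}, whose proof is the same expansion.
For the related power $K$-means objective, Vellal et al.\ \cite{vellal} use that theorem and differentiate the MM surrogate.

In this paper, we reduce the second stage to the evaluation of one function at one point.
We use the fact that the difference between the divergences to two centers is affine in the data point.
This fact is not ours.
It is the reason why Bregman clusters are separated by hyperplanes \cite{banerjee,voronoi}, and the same linearity underlies Savage's treatment of scoring rules \cite{savage}.
The known proofs are already short, so the saving is modest: we keep the tangent bound and remove the computation.
We then show that the tangent bound is itself a consequence of the theorem's conclusion.

The saving is larger for the robustness results \cite[Theorems 3 and 4]{kw}.
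Their proofs use a coordinatewise assumption, a reduction lemma, and a separate application of l'H\^opital's rule for each family of $f$.
We obtain both from a five-line argument that uses none of these.

Section \ref{sec:setting} recalls the objective function and the update rule.
Section \ref{sec:monotone} proves the main theorem and states its converse.
Section \ref{sec:if} treats the influence function, Section \ref{sec:tbd} discusses the total Bregman divergence, and Section \ref{sec:conclusion} summarizes the results.

\section{Generalized DP-means \label{sec:setting}}
\subsection{Objective function}
Let $\phi$ be strictly convex on a convex set $\Omega\subseteq\mathbb{R}^L$ and differentiable on its interior.
Data points lie in $\Omega$ and centers lie in its interior.
The setting of \cite[Theorem 1]{kw} is $\Omega=\mathbb{R}^L$.
The Bregman divergence is the height of $\phi$ above a tangent plane,
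\begin{align}
d_\phi(\bx,\bt)=\phi(\bx)-\ell_{\bt}(\bx), \label{eq:bregman}
\end{align}
where $\ell_{\bt}$ is the affine function tangent to $\phi$ at $\bt$.
Thus $d_\phi(\cdot,\bt)$ is convex, zero at $\bt$, and positive elsewhere.

Let $f:[0,\infty)\to\mathbb{R}$ be differentiable and nondecreasing.
For labels $c(i)$, centers $\bt_1,\dots,\bt_K$, and a penalty parameter $\lambda$, the objective function is
\begin{align}
\sum_{i=1}^n f\left(d_\phi(\bx_i,\bt_{c(i)})\right)+f(\lambda)K. \label{eq:objective}
\end{align}
The two families studied in \cite{kw} are determined, up to additive constants, by
\begin{align}
f'(z)&=(z+a)^{\beta-1},\quad a\geq0 &&\text{(power mean)}, \label{eq:pow}\\
f'(z)&=\exp\left((\beta-1)z\right) &&\text{(log-sum-exp)}. \label{eq:lse}
\end{align}

\subsection{Update rule}
Fix one cluster, and denote its points by $\bx_1,\dots,\bx_m$ and its center by $\bt$.
The part of \eqref{eq:objective} that depends on this center is
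\begin{align*}
F(\bt)=\sum_{i=1}^m f\left(d_\phi(\bx_i,\bt)\right).
\end{align*}
The update replaces $\bt$ with
\begin{align}
\btt=\frac{1}{W}\sum_{i=1}^m w_i\bx_i,\qquad
w_i=f'\left(d_\phi(\bx_i,\bt)\right),\qquad
W=\sum_{i=1}^m w_i. \label{eq:update}
\end{align}
It is defined when $0<W<\infty$ and $\btt$ is interior to $\Omega$.
The latter condition is automatic if $\Omega$ is open.

\section{Proof of monotonic decreasing property \label{sec:monotone}}
\subsection{Concave case}
The following is \cite[Theorem 1]{kw}, together with the lower bound on the decrease obtained in its proof.

\begin{theorem}\label{th:main}
Let $f$ be concave. For every Bregman divergence, the update \eqref{eq:update} satisfies
\begin{align*}
F(\bt)-F(\btt)\geq W d_\phi(\btt,\bt)\geq0.
\end{align*}
\end{theorem}

\begin{proof}
The function $h=d_\phi(\cdot,\bt)-d_\phi(\cdot,\btt)$ is affine, since $\phi$ cancels in \eqref{eq:bregman}.
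A concave function lies below its tangents, and an affine function commutes with weighted means, so
\begin{align}
F(\bt)-F(\btt)\;\geq\;\sum_{i=1}^m w_i h(\bx_i)\;=\;W h(\btt)\;=\;W d_\phi(\btt,\bt)\;\geq\;0. \label{eq:line}
\end{align}
\qed
\end{proof}

\begin{corollary}
For the power mean and the log-sum-exp with $\beta\leq1$, the update \eqref{eq:update} does not increase \eqref{eq:objective}, and it strictly decreases \eqref{eq:objective} whenever the center moves.
\end{corollary}

Indeed, \eqref{eq:pow} and \eqref{eq:lse} are nonincreasing for $\beta\leq1$, and $d_\phi(\btt,\bt)>0$ for $\btt\neq\bt$.

\begin{remark}
The power mean with $a=0$ and $\beta<1$ has $f'(0)=\infty$, and it has $f(0)=-\infty$ if $\beta\leq0$.
If $\bt$ is not a data point, the weights are finite and \eqref{eq:line} holds unchanged, possibly with $+\infty$ on the left.
If $\bt$ is a data point, the limiting form of the update leaves it in place \cite[Section 4.3]{kw}, and there is nothing to prove.
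\end{remark}

\subsection{Comparison with earlier proofs}
The first inequality in \eqref{eq:line} is the usual tangent bound $f(z)-f(z')\geq f'(z)(z-z')$, with $z=d_\phi(\bx_i,\bt)$ and $z'=d_\phi(\bx_i,\btt)$.
The proofs differ in what follows it.
The computation in \cite{kw,banerjee} writes out both divergences, substitutes the equation of the mean into the two gradient terms, and regroups the remainder into a third divergence.
The MM presentation constructs a surrogate and then has to identify its minimizer.

In \eqref{eq:line}, the function $h$ is never written out.
Its value at $\btt$ is read from $d_\phi(\btt,\btt)=0$.
No gradient, surrogate, or minimization problem appears, and no auxiliary result is quoted.
The concavity of $f$, the update rule, and the convexity of $\phi$ are each used once, in this order.

\subsection{Non-concave case}
It is observed in \cite{kw}, without proof, that the update can increase the objective function when $f$ is convex.
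The next theorem shows that this happens for every non-concave $f$ with positive derivative.
It is in the spirit of the exact descent condition that Aftab and Hartley \cite{aftab} gave for reweighted least squares.

\begin{theorem}\label{th:converse}
Let $f'>0$ on $(0,\infty)$.
Suppose that the update \eqref{eq:update}, whenever defined, satisfies $F(\btt)\leq F(\bt)$ for all differentiable strictly convex $\phi:\mathbb{R}\to\mathbb{R}$, all finite datasets, and all centers.
Then $f$ is concave.
\end{theorem}

The proof is given in \ref{sec:converse}.
Hence the tangent bound, which is the only inequality on $f$ used in \eqref{eq:line}, cannot be replaced with a weaker condition.

\section{Analysis of influence function \label{sec:if}}
\subsection{General function $f$}
We use the same influence function as \cite{kw}, namely that of an M-estimator \cite{hampel}.
For an outlier $\bx\in\Omega$ and a fitted center $\bt$, it is
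\begin{align}
\IF(\bx)=f'\left(d_\phi(\bx,\bt)\right)\bm{M}(\bx-\bt), \label{eq:if}
\end{align}
where $\bm{M}=m\left[\nabla\nabla F(\bt)\right]^{-1}\nabla\nabla\phi(\bt)$ is assumed to exist.
The matrix $\bm{M}$ does not depend on $\bx$.
The influence function is called redescending if it tends to $\bm{0}$ as $\|\bx\|\to\infty$.

The proof below rests on the standard fact that a Bregman divergence grows at least linearly in its first argument (cf.\ \cite{bauschke}).
We include its derivation.

\begin{theorem}\label{th:redescending}
If $zf'(z)\to0$ as $z\to\infty$, then the influence function is redescending for every Bregman divergence.
\end{theorem}

\begin{proof}
Take a sphere of radius $r>0$ around $\bt$ in the interior of $\Omega$.
On this compact set, $d_\phi(\cdot,\bt)$ is continuous and positive, so it is at least $\gamma r$ for some $\gamma>0$.
If $t=\|\bx-\bt\|\geq r$, then convexity and $d_\phi(\bt,\bt)=0$ give
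\begin{align}
z:=d_\phi(\bx,\bt)\geq\frac{t}{r}\,d_\phi\left(\bt+\frac{r}{t}(\bx-\bt),\bt\right)\geq\gamma t. \label{eq:growth}
\end{align}
As $\|\bx\|\to\infty$, we therefore have $z\to\infty$ and $\|\IF(\bx)\|\leq\gamma^{-1}\|\bm{M}\|\,zf'(z)\to0$.
\qed
\end{proof}

\begin{remark}
The condition on $f$ cannot be weakened.
For $\phi(x)=\sqrt{1+x^2}$ and $\theta=0$, we have $M\neq0$ and $|x|=\sqrt{z^2+2z}\geq z$.
Hence $|\mathrm{IF}(x)|\geq|M|\,zf'(z)$, where $z$ takes every nonnegative value.
\end{remark}

\begin{remark}
The necessary condition for boundedness in \cite[Theorem 2]{kw} also follows.
Suppose that $\bm{M}$ is invertible, the interior of $\Omega$ contains a ray from $\bt$, and $\IF$ is bounded.
Along the ray, \eqref{eq:if} gives $f'(z)\leq C/t$ for a constant $C$.
Since $z$ is continuous in $t$ and tends to infinity by \eqref{eq:growth}, we obtain $\lim_{z\to\infty}f'(z)=0$.
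\end{remark}

\subsection{Power mean and log-sum-exp}
The following corollary contains \cite[Theorems 3 and 4]{kw}.

\begin{corollary}\label{cor:families}
For the power mean with $\beta<0$ and the log-sum-exp with $\beta<1$, the influence function is redescending for every Bregman divergence.
\end{corollary}

\begin{proof}
We have $z(z+a)^{\beta-1}\leq z^\beta\to0$ in the first case and $ze^{(\beta-1)z}\to0$ in the second.
\qed
\end{proof}

The original proofs require that $d_\phi(\bx,\bt)$ not increase when all but one of the coordinates of $\bx$ are reset to those of $\bt$ \cite[Assumption 1]{kw}.
This can fail even for a Mahalanobis distance.
For $\phi(u,v)=u^2+uv+v^2$ and $\bt=\bm{0}$, the divergence is $3$ at $(2,-1)$ and $4$ at $(2,0)$.
Corollary \ref{cor:families} covers such cases as well.

\section{Discussion: total Bregman divergence \label{sec:tbd}}
For data in the interior of $\Omega$ and a constant $c\geq0$, the total Bregman divergence \cite{vemuri} is
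\begin{align*}
\tBD(\bx,\bt)=\frac{d_\phi(\bt,\bx)}{\rho(\bx)},\qquad
\rho(\bx)=\sqrt{1+c^2\|\nabla\phi(\bx)\|^2}.
\end{align*}
In this section, $F(\bt)=\sum_i f(\tBD(\bx_i,\bt))$, and the new center is defined by
\begin{align}
\nabla\phi(\btt)=\frac{1}{W}\sum_{i=1}^m w_i\nabla\phi(\bx_i),\qquad
w_i=\frac{f'\left(\tBD(\bx_i,\bt)\right)}{\rho(\bx_i)}, \label{eq:tbdupdate}
\end{align}
with $W=\sum_i w_i$.
The argument of Section \ref{sec:monotone} then gives \cite[Theorem 6]{kw}.

\begin{theorem}
Let $f$ be concave. Whenever the update \eqref{eq:tbdupdate} is defined, $F(\btt)\leq F(\bt)$.
\end{theorem}

\begin{proof}
We have $d_\phi(\bt,\bx)-d_\phi(\btt,\bx)=h(\nabla\phi(\bx))$ for the affine function $h(\bm{y})=\phi(\bt)-\phi(\btt)-\langle\bt-\btt,\bm{y}\rangle$.
As in \eqref{eq:line},
\begin{align*}
F(\bt)-F(\btt)\geq\sum_{i=1}^m w_i h\left(\nabla\phi(\bx_i)\right)=Wh\left(\nabla\phi(\btt)\right)=Wd_\phi(\bt,\btt)\geq0.
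\end{align*}
\qed
\end{proof}

\begin{remark}
We do not reprove \cite[Theorem 5]{kw}, which states that $f'(z)\to0$ characterizes the redescending property for $\tBD$.
That statement needs an additional hypothesis, because $\tBD$ can stay bounded as the outlier recedes.
Take $\phi(x)=e^x$, $\theta=0$, and $f(z)=1-e^{-z}$.
The influence function is a nonzero multiple of $f'(\tBD(x,0))(e^x-1)/\rho(x)$.
As $x\to-\infty$, we have $\rho(x)\to1$ and $\tBD(x,0)=(1-e^x+xe^x)/\rho(x)\to1$, so this expression tends to $-e^{-1}\neq0$.
\end{remark}

\section{Conclusion \label{sec:conclusion}}
In this paper, we proved the monotonic decreasing property of generalized DP-means by evaluating an affine function at the updated center.
The proof keeps the classical tangent bound, which we showed to be necessary, and dispenses with the expansion of the divergence.
The same line applies to the total Bregman divergence.
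We also derived both redescending theorems from the linear growth of a convex function, without the coordinatewise assumption.

\appendix
\section{Proof of Theorem \ref{th:converse} \label{sec:converse}}
Fix $z>0$, $t>0$, and an integer $p\geq2$.
For an integer $N\geq2$, put $s=t/N$ and $\kappa=z-2^ps/p$, and take $N$ so large that $\kappa>0$.
Define
\begin{align*}
\phi(x)=\begin{cases}
zx^2/(N-1)^2 & (x\leq0),\\
sx^p/p+\kappa\max(x-1,0)^2 & (x\geq0).
\end{cases}
\end{align*}
Its derivative is continuous and strictly increasing.
Moreover, $d_\phi(x,0)=\phi(x)$ and $\phi(1-N)=\phi(2)=z$.

Place one data point at $1-N$ and $N$ data points at $2$, and start from $\theta=0$.
All weights equal $f'(z)>0$, so the new center is the ordinary mean $\tilde\theta=1$.
Since $\ell_1(x)=s/p+s(x-1)$, we have
\begin{align*}
d_\phi(1-N,1)=z+t-\frac{s}{p},\qquad d_\phi(2,1)=z-\left(1+\frac1p\right)s.
\end{align*}
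The hypothesis $F(1)\leq F(0)$ thus reads
\begin{align*}
f\left(z+t-\frac{t}{Np}\right)-f(z)\leq N\left[f(z)-f\left(z-\left(1+\frac1p\right)\frac{t}{N}\right)\right].
\end{align*}
Letting $N\to\infty$ and then $p\to\infty$ yields
\begin{align}
f(z+t)\leq f(z)+tf'(z)\qquad(z,t>0). \label{eq:forward}
\end{align}

Suppose that $f$ falls below its chord somewhere on an interval $[u,v]\subset[0,\infty)$, and let $g$ be $f$ minus this chord.
Then $g$ has a negative minimum at some $z\in(u,v)$, where $g'(z)=0$.
Subtracting an affine function preserves \eqref{eq:forward}, so $0=g(v)\leq g(z)<0$.
This contradiction shows that $f$ is concave.
\qed

\end{document}
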